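# A sharp restriction on the residual exponent for the iterated Tikhonov–Kaczmarz method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton–Kaczmarz method K-REGINN-IT of Margotti and Rieder uses Tikhonov steps in which the residual enters with a power $r>1$. Its convergence theory requires the solution space to be $r$-convex. We show that this requirement is not an artifact of the proofs. If the space is uniformly smooth, convex of some power type, at least two-dimensional, and not $r$-convex, then for every constant regularization parameter there are systems on which the method cycles forever. Our main result concerns consistent linear systems in $\ell^p$ with at least two equations and exact data. We use the Bregman distance of $\|\cdot\|^p/p$, regularization parameters in a compact subinterval of $(0,\infty)$, and a bounded number of inner steps. The method converges in norm for all such systems if and only if $r\ge\max\{p,2\}$ or $p=2$. In the remaining cases one pair of compact operators defeats all these parameter choices, and the regularization property fails as well.

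**Keywords:** Inexact Newton regularization, iterated Tikhonov method, Kaczmarz iteration, Bregman distance, weak and strong convergence

**MSC 2020:** 65J20, 65J15, 47J25

## 1 Introduction

We study Kaczmarz iterations for systems
$$F_j(x)=y_j,\qquad j=0,\dots,d-1,\tag{1.1}$$
where $F_j$ maps a real Banach space $X$ to a real Banach space $Y_j$. The method K-REGINN-IT of Margotti and Rieder [11] visits the equations cyclically. It linearizes the current equation and applies at most $k_{\max}$ Tikhonov steps to it. A step replaces $z^-$ by the minimizer of
$$\frac1r\|\text{linearized residual at }z\|^r+\alpha_n\Delta_p(z,z^-),$$
where $\Delta_p$ is a Bregman distance and $\alpha_n$ lies in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$. Termination, norm convergence for exact data, and the regularization property are proved in [11, Theorems 3.4, 4.2 and 5.4] under a tangential cone condition and for suitable parameters. There $X$ is uniformly smooth and $s$-convex, and
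$$1<p\le s\le r.\tag{1.2}$$

The last inequality ties the exponent on the data side to the geometry of $X$. It excludes least squares fitting when $X=\ell^4$. It also excludes the natural exponent $r=1.1$ for data in $L^{1.1}$, even when $X$ is a Hilbert space. How to compute with a larger exponent is explained in [11, Remark 3.7]. We ask whether a larger exponent is needed at all.

There are reasons to expect that it is not. Jin and Stals [8] treat a single linear equation without a relation between $r$ and $s$. The Levenberg–Marquardt method for a single equation, with $\alpha_n$ chosen a posteriori, also admits every $r>1$, see Jin [7] and Ishida and Nagayasu [6]. Moreover, for linear systems with exact data each Tikhonov step reduces the Bregman distance to every solution, whatever the value of $r$.

Nevertheless, the restriction is needed, with one exception.

1. Let $X$ be uniformly smooth and $s$-convex for some $s$, but not $r$-convex, and let $\dim X\ge2$. For every constant $\alpha_n$ there is a system of two equations on which the method never terminates. The system can be linear with noisy data, or nonlinear with exact data and an arbitrarily small cone constant (Theorem 3.1).
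2. For linear systems with exact data and $k_{\max}<\infty$, the restriction can be dropped in Hilbert spaces with $p=2$ (Theorem 4.1).
3. It cannot be dropped in $\ell^p$ for any $p\ne2$. For $1<r<\max\{p,2\}$ there are two compact operators $\ell^p\to\ell^r$ with the following property. For every interval $[\alpha_{\min},\alpha_{\max}]$ and every finite $k_{\max}$, there are starting points arbitrarily near the unique solution whose noise-free iterates converge weakly but not in norm (Theorem 5.4).

The third statement is our main result. For instance, alternating least squares Tikhonov steps for two linear equations in $\ell^4$ may diverge in norm, although the same steps applied to both equations at once converge.

In Hilbert spaces with $r=2$, the Kaczmarz versions of the iterated Tikhonov and Levenberg–Marquardt methods were analyzed in [3] and [4]. The formal limit $\alpha_n=0$ gives alternating Bregman projections. These do not depend on $r$ and are not treated here; see Bargetz and Medjic [2]. Our example moves a vector slowly through successive coordinate planes. This idea comes from the Hilbert space counterexamples of Hundal [5], which uses a convex cone, and of Kopecká and Paszkiewicz [10], which uses subspaces in irregular order. For linear equations in cyclic order a different mechanism is required. We use the nonlinearity of the duality mapping to switch off parts of a fixed linear operator.

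Section 2 recalls the method and the facts about Banach spaces that we need. The three results are proved in Sections 3, 4 and 5. One technical lemma is proved in Appendix A.

## 2 Banach space tools and the method

We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if $a=\theta b$ with $C^{-1}\le\theta\le C$. In the second case $a$ and $b$ have the same sign. The exponent conjugate to $q$ is $q^*$. The duality mapping $J_q$ is the subdifferential of $\|\cdot\|^q/q$. A space is *$s$-convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^s$.

**Assumption 2.1.** $X$ is uniformly smooth and $s$-convex, and $1<p\le s$.

The following consequences are standard, see [12, Chapter 2] and [11, Section 2]. The space $X$ is reflexive. Each $J_q\colon X\to X^*$ is a continuous bijection whose inverse is the duality mapping of $X^*$ with exponent $q^*$. The Bregman distance
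$$\Delta_p(x,z):=\tfrac1p\|x\|^p-\tfrac1p\|z\|^p-\langle J_pz,x-z\rangle$$
is continuous, and the sets $\{z:\Delta_p(x,z)\le\rho\}$ are bounded. On bounded sets,
$$\|x-z\|^s\lesssim\Delta_p(x,z)\le\langle J_px-J_pz,x-z\rangle.\tag{2.1}$$
Finally,
$$\Delta_p(x,z)-\Delta_p(x,z^-)=-\Delta_p(z,z^-)+\langle J_pz-J_pz^-,z-x\rangle.\tag{2.2}$$
The space $\ell^p$ satisfies Assumption 2.1 with $s=\max\{p,2\}$ and is not $r$-convex for any smaller $r$.

K-REGINN-IT has parameters $\tau>1$, $\mu\in(0,1)$, $k_{\max}\in\mathbb N\cup\{\infty\}$ and $\alpha_n\in[\alpha_{\min},\alpha_{\max}]$. Its input consists of $x_0$, noise levels $\delta_j$, and data with $\|y_j^\delta-y_j\|\le\delta_j$. Given $x_n$, let $[n]:=n\bmod d$ and
$$L_n(z):=F_{[n]}(x_n)+F'_{[n]}(x_n)(z-x_n)-y^\delta_{[n]}.$$
If $\|L_n(x_n)\|\le\tau\delta_{[n]}$, the equation is *skipped* and $x_{n+1}:=x_n$. Otherwise we set $z_{n,0}:=x_n$ and
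$$z_{n,k+1}:=\operatorname*{arg\,min}_{z\in X}\Big(\frac1r\|L_n(z)\|^r+\alpha_n\Delta_p(z,z_{n,k})\Big).$$
Then $x_{n+1}:=z_{n,k}$ for the first $k\ge1$ with $\|L_n(z_{n,k})\|<\mu\|L_n(x_n)\|$ or $k=k_{\max}$. The method terminates at the first $x_N$ with $\|F_j(x_N)-y_j^\delta\|\le\tau\delta_j$ for all $j$. For exact data we put $\delta_j=0$. The tangential cone condition reads
$$\|F_j(v)-F_j(w)-F_j'(w)(v-w)\|\le\eta\|F_j(v)-F_j(w)\|.\tag{2.3}$$

Suppose that $F_j=A_j$ is bounded and linear. We call an inner step $z^-\mapsto z$ for equation $j$ with parameter $\alpha$ a *$j$-step*. It is characterized by
$$J_pz=J_pz^--\alpha^{-1}A_j^*w\quad\text{for some }w\in J_r(A_jz-y_j^\delta).\tag{2.4}$$
For exact data and any solution $x^+$, (2.2) yields
$$\Delta_p(x^+,z)+\Delta_p(z,z^-)+\alpha^{-1}\|A_j(z-x^+)\|^r=\Delta_p(x^+,z^-).\tag{2.5}$$
Skipping an equation whose residual is zero is counted as a $j$-step with $z=z^-$.

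## 3 Two-cycles in spaces which are not $r$-convex

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\dim X\ge2$, and suppose that $X$ is not $r$-convex. Choose any $\mu,\eta\in(0,1)$, $\tau>1$, $k_{\max}\in\mathbb N\cup\{\infty\}$ and constant $\alpha_n=\alpha>0$. Then there are $x_0\ne x_1$ in the unit ball and $x^+$ with $\|x^+\|\le3$ such that K-REGINN-IT generates the infinite sequence $x_0,x_1,x_0,x_1,\dots$ for each of the following systems. Both have $d=2$ and the unique solution $x^+$.*

(a) *A linear system with $\|A_j\|\le3$ and noisy data with $0<\delta_0=\delta_1<\eta$.*

(b) *A smooth system with exact data which satisfies $\|F_j'\|\le4$ and (2.3) on all of $X$.*

*Proof.* We first note that
$$\inf\Big\{\frac{\|J_px_0-J_px_1\|}{\|x_0-x_1\|^{r-1}}:x_0\ne x_1,\ \|x_0\|,\|x_1\|\le1\Big\}=0.\tag{3.1}$$
Otherwise the derivative $J_p^{-1}$ of $\|\cdot\|^{p^*}/p^*$ would be Hölder continuous of order $r^*-1$ on the unit ball of $X^*$. The modulus of smoothness of $X^*$ would then be $O(t^{r^*})$, and $X$ would be $r$-convex by duality.

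Fix $0<\vartheta<\min\{\mu,1/(3\tau),\eta/10\}$. By (3.1) we can choose $x_0,x_1$ so that
$$D:=\|x_0-x_1\|\quad\text{and}\quad g:=J_px_0-J_px_1\quad\text{satisfy}\quad\alpha\|g\|\le\vartheta^rD^{r-1}.$$
Let $e:=(x_0-x_1)/D$, let $e'$ be a unit vector at distance one from $\mathbb Re$, and put $x^+:=\frac12(x_0+x_1)+De'$. The coordinate functionals of the basis $e,e'$ of their span have extensions $e^*,e'^*$ of norms at most $2$ and $1$. The functionals $f_j:=(-1)^je^*-e'^*/2$ satisfy
$$\|f_j\|\le\tfrac52,\qquad f_j(x_j-x^+)=D,\qquad f_j(x_{1-j}-x^+)=0.$$

(a) Equip $Y_j:=\mathbb R\times X$ with the Euclidean combination of the two norms. Define
$$A_jx:=(f_j(x),\vartheta x),\qquad t:=\big(0,J_r^{-1}(\alpha g/\vartheta)\big),\qquad y_j^\delta:=A_jx_{1-j}-(-1)^jt.$$
Then $\|t\|\le\vartheta D$. The noise $\epsilon_j:=y_j^\delta-A_jx^+$ has first component zero and norm at most $\delta_j:=3\vartheta D<\eta$.

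At $x_j$ the residual of equation $j$ is at least $D>\tau\delta_j$, so this equation is not skipped. Since $A_j^*J_rt=\alpha g$, relation (2.4) holds with $z^-=x_j$ and $z=x_{1-j}$. The new residual is $\|t\|<\mu D$, so the inner iteration stops after this step.

(b) Put $y_j:=0$ and
$$F_j(x):=A_j(x-x^+)-\sin\Big(\frac{\pi f_j(x-x^+)}{2D}\Big)\epsilon_j.$$
Then $F_j(x_j)=A_jx_j-y_j^\delta$ and $F_j'(x_j)=A_j$, so the iterates are those of (a). The left-hand side of (2.3) is at most $3\pi\vartheta|f_j(v-w)|$, and $f_j(v-w)$ is the first component of $F_j(v)-F_j(w)$. Hence (2.3) holds. Further, $\|F_j'\|\le\frac52+13\vartheta\le4$. If $F_j(x)=0$, then $f_j(x-x^+)=0$ and therefore $\vartheta(x-x^+)=0$. □

**Remark 3.2.** The bounds on $x_0$, $x^+$ and the derivatives do not depend on the parameters. Thus no rule for choosing $\alpha,\mu,\tau$ from such bounds guarantees termination. For $r$-convex $X$, $p\le r$ and small $\eta$, such a rule is given in [11, Theorem 3.4].

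## 4 Convergence for linear systems with exact data

By (2.5), cycles cannot occur for linear systems with exact data. Norm convergence holds in the following two situations.

**Theorem 4.1.** *Let Assumption 2.1 hold and let (1.1) be a solvable system with bounded linear operators and exact data. Let $k_{\max}<\infty$ and $0<\alpha_{\min}\le\alpha_n\le\alpha_{\max}$. Suppose that*

(i) *$r\ge s$, or*

(ii) *$X$ is a Hilbert space, $p=s=2$, and $r>1$ is arbitrary.*

*Then, for every $x_0$, the iterates converge in norm to a solution.*

For large $\alpha_{\min}$ and suitable $\mu$, case (i) is contained in [11]. For constant $\alpha_n$ and $k_{\max}=1$, case (ii) follows from the theorem of Baillon, Bruck and Reich on odd nonexpansive mappings [1]. The choice of a subsequence below resembles an argument of Jones [9].

*Proof.* We may assume that the method does not terminate. Number all inner iterates consecutively as $z_0,z_1,\dots$, and let $z_m$ be produced by a $j_m$-step. Put
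$$t_m:=\|A_{j_m}z_m-y_{j_m}\|,\qquad\varepsilon_m:=\|z_m-z_{m-1}\|,\qquad g_m:=J_pz_{m-1}-J_pz_m.$$
By (2.5) and (2.1), $(z_m)$ is bounded and $\sum_m(t_m^r+\varepsilon_m^s)<\infty$.

Let $\bar t_l$ and $\bar\varepsilon_l$ be the sums of $t_m$ and $\varepsilon_m$ over $l-dk_{\max}<m\le l$. Every equation occurs in this range. Hence
$$\|A_jz_l-y_j\|\lesssim\bar t_l+\bar\varepsilon_l\to0\qquad\text{for all }j.\tag{4.1}$$
So far neither (i) nor (ii) has been used.

Set $q:=r$ in case (i) and $q:=2$ in case (ii). Then $(\varepsilon_m)\in\ell^q$. Also $(\|g_m\|)\in\ell^{q^*}$, because $\|g_m\|\lesssim t_m^{r-1}$ in case (i) and $\|g_m\|=\varepsilon_m$ in case (ii). Since $\sum_l(\bar t_l^{\,r}+\bar\varepsilon_l^{\,q})<\infty$, there is a subsequence along which
$$l(\bar t_l^{\,r}+\bar\varepsilon_l^{\,q})\to0\quad\text{and}\quad z_l\rightharpoonup\bar x.$$
By (4.1), $\bar x$ is a solution.

Given $m\le l$, choose $l'\in(l-dk_{\max},l]$ with $j_{l'}=j_m$. Writing $z_l-\bar x=(z_{l'}-\bar x)+(z_l-z_{l'})$ and using (2.4), we get
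$$|\langle g_m,z_l-\bar x\rangle|\lesssim t_m^{r-1}\bar t_l+\|g_m\|\bar\varepsilon_l.\tag{4.2}$$
Summation over $m\le l$ and Hölder's inequality give
$$|\langle J_pz_0-J_pz_l,z_l-\bar x\rangle|\lesssim l^{1/r}\bar t_l+l^{1/q}\bar\varepsilon_l\to0$$
along the subsequence. Weak convergence gives $\langle J_pz_0-J_p\bar x,z_l-\bar x\rangle\to0$. Hence $\Delta_p(\bar x,z_l)\to0$ along the subsequence, by (2.1). The monotonicity (2.5) extends this to the whole sequence, and (2.1) yields $z_l\to\bar x$. □

**Remark 4.2.** For $d=1$ we may take $l'=l$, and the last term in (4.2) disappears. The proof then works for every $r>1$, in agreement with [8]. The divergence in the next section is therefore caused by splitting the problem.

## 5 Divergence in $\ell^p$

Throughout this section,
$$p\in(1,\infty)\setminus\{2\},\qquad1<r<\max\{p,2\},\qquad X=\ell^p,\qquad Y_0=Y_1=\ell^r.$$
We identify sequence spaces over different countable index sets. The mapping $J:=J_p$ acts coordinatewise by $\phi_p$, where $\phi_q(t):=|t|^{q-1}\operatorname{sign}t$.

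Fix $K\in\mathbb N$ and put $\varrho:=2^{-K}$. An infinite sequence of $0$-steps and $1$-steps with exact data is *admissible* if

- all parameters $\alpha$ lie in $[1/K,K]$,
- there are infinitely many $0$-steps, and
- at most $K$ of the $0$-steps occur in a row.

The *time* of an iterate is the number of $0$-steps performed so far.

We first construct a system for this $K$. It depends on an integer $i_0$, which is taken sufficiently large. All constants depend only on $p$, $r$ and $K$. In particular they do not depend on $i_0$ or on the admissible sequence.

### The system

The unknown contains a *carrier* $u=(u_i)_{i\ge i_0}$, with unit vectors $e_i$. Let $\bar p:=\min\{p,2\}$ and fix an integer $a$ with $(a-1)(\bar p-1)>1$. For $i\ge i_0$, the $i$-th *turn* consists of the *stages* $k$ with $(i-1)^a<k\le i^a$. The first stage is $k_0:=(i_0-1)^a+1$. For $k$ in turn $i$ put
$$\theta_k:=\frac{k-(i-1)^a}{i^a-(i-1)^a},\qquad v_k:=\theta_ke_i-(1-\theta_k)e_{i+1},\qquad w_k:=\frac{(1-\theta_k)e_i+\theta_ke_{i+1}}{\|(1-\theta_k)e_i+\theta_ke_{i+1}\|},$$
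and let $w_{k_0-1}:=e_{i_0}$. We regard $v_k$ as a functional. It satisfies $\frac12\le\|v_k\|\le1$ and $\langle v_k,w_k\rangle=0$.

In turn $i$ we have $\|w_k-w_{k-1}\|\lesssim i^{1-a}$. Since $\phi_p$ is locally Hölder continuous of order $\bar p-1$,
$$\sum_{k\ge k_0}\big(1-\langle Jw_{k-1},w_k\rangle\big)=\sum_{k\ge k_0}\Delta_p(w_k,w_{k-1})\lesssim\sum_{i\ge i_0}i^{-(a-1)(\bar p-1)}.\tag{5.1}$$
The right-hand side tends to zero as $i_0\to\infty$.

Next we choose an exponent
$$\lambda\ \text{ strictly between }\tfrac12\text{ and }\tfrac1p,\qquad\lambda<\tfrac1r.\tag{5.2}$$
This is possible precisely because $p\ne2$ and $r<\max\{p,2\}$. The number $\lambda':=(1-2\lambda)/(p-2)$ satisfies $0<\lambda'<\lambda$. To stage $k$ we attach
$$T:=2^{k^2},\qquad S:=2^{k/2}T,\qquad N:=2^kT,\qquad\sigma:=T^{-\lambda},\qquad h:=T^{-\lambda'},$$
and we add the subscript $k$ when needed. Note that
$$\sigma^2h^{p-2}=1/T.\tag{5.3}$$
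Fix $0<\kappa<(\lambda-\lambda')(\bar p-1)$. If $p<2$, we also put
$$H:=hT^\kappa,\qquad\epsilon:=(h/H)^{(p-1)/(2-r)},\qquad\nu:=H\epsilon^{-r/p},$$
and take $\kappa$ so small that $\nu\le h^{1/2}$. This condition does not depend on $k$, since all these numbers are powers of $T$.

Each stage has two coordinates of its own, whose values we write as $b+c$ and $b-c$. For $p<2$ it has a third coordinate $\omega$. Stage $k$ contributes the following rows, that is, scalar components, to the operators.

| Row | Operator | Value at $x$ |
|---|---|---|
| coupling row | $A_0$ | $T^{-1/r}(c/\sigma-\langle v_k,u\rangle)$ |
| reset row | $A_1$ | $T^{-1/r}c/\sigma$ |
| timer row, if $p>2$ | $A_0$ | $(h^p/S)^{1/r}\,b/h$ |
| two timer rows, if $p<2$ | $A_0$ | $(\nu^p/S)^{1/r}(\epsilon b/H\pm\omega/\nu)$ |

The solution $x^+$ has $u=0$ and $c=0$ in all stages. It has $b=0$ if $p>2$, and $b=H$, $\omega=\nu$ if $p<2$. We put $y_j:=A_jx^+$. The starting point $x_0$ has $u=\varrho e_{i_0}$ and, in all stages, $c=0$, $b=h$ and (if present) $\omega=2\nu$.

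Each row of stage $k$ has norm $O(T^{\lambda-1/r})$. By (5.2), for large $i_0$,
$$\text{the sum of all row norms is at most }\varrho,\qquad\|x^+\|\le\varrho,\qquad\|x_0-x^+\|\le2\varrho.\tag{5.4}$$
If all rows vanish at a vector, then its $c$, $b$ and $\omega$ vanish, and $\langle v_k,u\rangle=0$ for all $k$. Every turn contains two independent $v_k$, so $u=0$. Thus $x^+$ is the only solution.

The idea is as follows. The two equations pull $c$ alternately towards $\sigma\langle v_k,u\rangle$ and towards $0$. This oscillation drives the carrier towards the line $\mathbb Rw_k$ at a rate of about $\sigma^2|b|^{p-2}$, which is initially $1/T$. After the carrier has arrived, the timer changes $b$ and the rate drops. The stage then does not obstruct its slower successors.

### Estimates for one stage

For each stage define
$$\beta:=\tfrac12\big(\phi_p(b+c)+\phi_p(b-c)\big),\qquad\gamma:=\tfrac12\big(\phi_p(b+c)-\phi_p(b-c)\big).$$
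Unmarked symbols denote values after a step, and a superscript minus denotes values before it. Put $\rho_k:=c/\sigma-\langle v_k,u\rangle$ for a $0$-step and $\rho_k:=c/\sigma$ for a $1$-step. By (2.4),
$$\gamma-\gamma^-=-\frac{\phi_r(\rho_k)}{2\alpha\sigma T}\quad\text{in every step},\tag{5.5}$$
$$Ju-Ju^-=\sum_{l\ge k_0}\frac{\phi_r(\rho_l)}{\alpha T_l}\,v_l\quad\text{in a $0$-step}.\tag{5.6}$$
A $1$-step changes none of $u$, $\beta$, $\omega$. By (2.5) and (5.4), the norms of all iterates are bounded by a constant $B\ge1$, and
$$\sum_{\text{all steps}}|\rho_k|^r\lesssim T_k\qquad\text{for every }k.\tag{5.7}$$

The next lemma says that a stage is first on and then off. It is proved in Appendix A.

**Lemma 5.1.** *There are constants $C_0\ge1$ and $\kappa'>0$ such that, for large $i_0$, the following holds for every stage $k$ and every admissible sequence starting at $x_0$.*

(a) *Up to time $S/C_0$ we have $\gamma\simeq h^{p-2}c$, and the coordinates belonging to the stage are $O(h^{1/2})$.*

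(b) *Any $M$ steps taken after time $C_0S$ satisfy $\sum|\rho_k|^{r-1}/T\lesssim\sigma+MT^{-1-\kappa'}$.*

The $k$-th *window* consists of the steps after the $N_{k-1}$-th $0$-step, up to and including the $N_k$-th $0$-step. Here $N_{k_0-1}:=0$, so that the first window starts at $x_0$. Let $u^{(k)}$ be the carrier at the end of window $k$, let $u^{(k_0-1)}:=\varrho e_{i_0}$, and put
$$\pi_k:=\langle Ju^{(k-1)},w_k\rangle.$$

**Lemma 5.2.** *There is a constant $\chi>0$ such that, for large $i_0$ and all $k\ge k_0$,*
$$\pi_{k+1}=\pi_k\langle Jw_k,w_{k+1}\rangle+O(2^{-\chi k}).$$

*Proof.* Let $k$ belong to turn $i$, and let $P$ be the coordinate projection onto the plane spanned by $e_i$ and $e_{i+1}$. Define $\hat u:=\phi_p^{-1}(\pi_k)w_k$, so that $J\hat u=\pi_kJw_k$ and $\|\hat u\|\le B$. The value of $\chi$ may decrease finitely often during the proof. We proceed in four steps.

(1) *The other stages are negligible in window $k$.* For a $0$-step in this window write
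$$PJu-PJu^-=\frac{\phi_r(\rho_k)}{\alpha T_k}\,v_k+E,$$
and put $E:=0$ for a $1$-step. We claim that
$$\sum_{\text{window }k}\|E\|\lesssim2^{-k/r}.\tag{5.8}$$
For the later stages, Hölder's inequality and (5.7) give
$$\sum_{l>k}\ \sum_{\text{first $N_k$ $0$-steps}}\frac{|\rho_l|^{r-1}}{T_l}\lesssim\sum_{l>k}\Big(\frac{N_k}{T_l}\Big)^{1/r}\lesssim2^{-k/r},\tag{5.9}$$
because $N_k/T_{k+1}=2^{-k-1}$.

An earlier stage $l<k$ with $Pv_l\ne0$ belongs to turn $i$ or $i-1$. Thus $l/k\ge(1-2/i)^a$, and $(1+\kappa')l^2\ge(1+\kappa'/2)k^2$ for large $i_0$. The window starts at time $N_{k-1}\ge N_l\ge C_0S_l$. By Lemma 5.1 (b), the contribution of stage $l$ is at most a constant times
$$\sigma_l+N_kT_l^{-1-\kappa'}\le2^{-\lambda l^2}+2^{k-\kappa'k^2/2}.$$
There are fewer than $k$ such stages, and (5.8) follows.

(2) *One scalar controls the distance to $\hat u$.* At the start of the window, $\langle PJu-J\hat u,w_k\rangle=0$. By (5.8) and $\langle v_k,w_k\rangle=0$, this number remains $O(2^{-k/r})$ throughout the window. In the plane, $v_k$ spans the annihilator of $w_k$. Hence $PJu-J\hat u=tv_k+O(2^{-k/r})$ with bounded $t$. Now (2.1) and $\langle v_k,\hat u\rangle=0$ give
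$$\Delta_p(\hat u,Pu)\lesssim|\langle v_k,u\rangle|+2^{-k/r}\quad\text{throughout the window}.\tag{5.10}$$

(3) *This scalar becomes small.* We have $N_{k-1}\le2^{-k}T$ and $S/C_0\le N_k$. By admissibility, between the times $N_{k-1}$ and $S/C_0$ there are $\gtrsim S$ disjoint pairs consisting of a $1$-step and an immediately following $0$-step. By (5.7), one of these pairs satisfies
$$|\rho_k^-|^r+|\rho_k|^r\lesssim T/S=2^{-k/2},$$
where $\rho_k^-=c^-/\sigma$ belongs to the $1$-step. Lemma 5.1 (a), (5.3) and (5.5) yield
$$\frac{|c|}\sigma\lesssim\sigma T|\gamma|\lesssim\sigma T|\gamma^-|+|\rho_k|^{r-1}\lesssim|\rho_k^-|+|\rho_k|^{r-1}.$$
Since $|\langle v_k,u\rangle|\le|c|/\sigma+|\rho_k|$, estimate (5.10) gives $\Delta_p(\hat u,Pu)\lesssim2^{-\chi k}$ after this pair.

(4) *The distance stays small.* Let $Q$ be the coordinate projection onto the plane together with the coordinates of stage $k$. Put $\hat x:=\hat u+Qx^+$ and, for an iterate $z$, put $D:=\Delta_p(\hat x,Qz)$. After the pair found in (3) we have $D\lesssim2^{-\chi k}$. Indeed, by Lemma 5.1 (a) the coordinates of stage $k$ contribute only $O(h^{p/2})$.

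Every row $R$ of stage $k$ satisfies $R=RQ$ and $R\hat x=Rx^+$. For each later step in the window, (2.2) and (2.4) therefore give
$$D-D^-\le\langle QJz-QJz^-,Qz-\hat x\rangle\le-\frac1\alpha\sum_R|R(z-x^+)|^r+C\|E\|.$$
Here $R$ runs over the rows of stage $k$ in the operator used by the step. By (5.8), we still have $D\lesssim2^{-\chi k}$ at the end of the window. Now (2.1) and the Hölder continuity of $\phi_p$ imply
$$\|PJu^{(k)}-\pi_kJw_k\|\lesssim2^{-\chi k}.\tag{5.11}$$

If $k+1$ belongs to turn $i$, then $w_{k+1}=Pw_{k+1}$, and the assertion follows from (5.11). Otherwise $w_{k+1}$ is a combination of $e_{i+1}$ and $e_{i+2}$. The coordinate $i+2$ of $Jw_k$ is zero. That of $Ju^{(k)}$ was initially zero and has been changed only by stages $l>k$, so it is $O(2^{-k/r})$ by (5.9). The assertion follows again. □

**Proposition 5.3.** *For large $i_0$, every iterate $z$ of every admissible sequence starting at $x_0$ satisfies*
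$$\Delta_p(x^+,z)\ge2^{-p^*}\varrho^p/p^*.$$

*Proof.* We have $\pi_{k_0}=\varrho^{p-1}\langle Jw_{k_0-1},w_{k_0}\rangle$ and $|\pi_k|\le B^{p-1}$. By Lemma 5.2 and (5.1),
$$|\pi_k-\varrho^{p-1}|\lesssim\sum_{i\ge i_0}i^{-(a-1)(\bar p-1)}+2^{-\chi k_0}\qquad\text{for all }k\ge k_0.$$
For large $i_0$ it follows that $\|Ju^{(k)}\|\ge\pi_{k+1}\ge\varrho^{p-1}/2$ for all $k$. The carrier of $x^+$ is zero, so $\Delta_p(x^+,z)\ge\|Ju\|^{p^*}/p^*$. This proves the bound at the end of each window. By (2.5) it holds for all iterates. □

### The main result

**Theorem 5.4.** *Let $p\in(1,\infty)\setminus\{2\}$ and $1<r<\max\{p,2\}$. There are compact linear operators $A_0,A_1\colon\ell^p\to\ell^r$ and data $y_0,y_1$ such that the system $A_jx=y_j$ has a unique solution $x^+$ and has the following property.*

*For all $0<\alpha_{\min}\le\alpha_{\max}<\infty$ and $k_{\max}\in\mathbb N$, and for every neighborhood of $x^+$, there are a point $x_0$ in this neighborhood and a number $\varepsilon_0>0$ such that (a) and (b) hold for all $\mu\in(0,1)$ and all sequences $(\alpha_n)\subset[\alpha_{\min},\alpha_{\max}]$.*

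(a) *With exact data, the iterates of K-REGINN-IT converge weakly to $x^+$, but $\|x_n-x^+\|\ge\varepsilon_0$ for all $n$.*

(b) *For every $\tau>1$ and $\delta_0>0$ there is $\delta_1\in(0,\delta_0]$ such that K-REGINN-IT, run with $y^\delta=y$ and the noise levels $\delta_0,\delta_1$, terminates with $\|x_N-x^+\|\ge\varepsilon_0$.*

*Proof.* Take the direct sum of the systems constructed above for $K=1,2,\dots$. By (5.4), the solutions combine to an element $x^+\in\ell^p$, and it is the only solution. The row norms are summable, so both operators are norm limits of operators of finite rank.

Given the parameters, choose $K\ge\max\{k_{\max},\alpha_{\max},1/\alpha_{\min}\}$ so large that the closed ball of radius $2^{1-K}$ about $x^+$ lies in the neighborhood. Let $x_0$ be the starting point of block $K$ in that block, and let it agree with $x^+$ elsewhere. The Tikhonov functionals separate over the blocks, so only block $K$ moves. By Proposition 5.3 and the continuity of $\Delta_p$, there is $\varepsilon_0>0$ such that all iterates of all admissible sequences have distance at least $\varepsilon_0$ from $x^+$.

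(a) The inner steps form an admissible sequence, which gives the lower bound. The iterates are bounded. By (4.1), every weak cluster point is a solution and hence equals $x^+$.

(b) First run the method with the levels $\delta_0$ and $0$, and ignore termination. Between two visits to equation $0$ there is at least one $1$-step. Thus every finite initial segment of inner steps extends to an admissible sequence, and $\|x_n-x^+\|\ge\varepsilon_0$ for all $n$.

If a $j$-step starts with a residual larger than $\vartheta>0$, then
$$\vartheta<\|A_j(z-x^+)\|+\|A_j\|\,\|z-z^-\|.$$
By (2.5) and (2.1), this can happen only finitely often for each $\vartheta$. Hence there is $n_0$ such that equation $0$ is skipped at all even $n\ge n_0$. For the same reason, the residuals $\|L_n(x_n)\|$ at odd $n$ tend to zero.

Choose $\delta_1\in(0,\delta_0]$ so that $\tau\delta_1$ is smaller than every nonzero residual at an odd index $n\le n_0$. Let $n_1>n_0$ be the first odd index whose residual is at most $\tau\delta_1$. The run with the levels $\delta_0,\delta_1$ agrees with the first run up to $x_{n_1}$, unless it terminates earlier. Both discrepancy inequalities hold at $x_{n_1}=x_{n_1-1}$. So this run terminates, and its output is an iterate of the first run. □

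**Corollary 5.5.** *Let $X=\ell^p$ with $1<p<\infty$, equipped with $\Delta_p$. Let $r>1$, $d\ge2$, $k_{\max}<\infty$ and $0<\alpha_{\min}\le\alpha_n\le\alpha_{\max}<\infty$. Then K-REGINN-IT converges in norm for every solvable system of $d$ bounded linear equations with exact data and every starting point if and only if*
$$r\ge\max\{p,2\}\qquad\text{or}\qquad p=2.$$

*Proof.* Sufficiency is Theorem 4.1. Necessity follows from Theorem 5.4 (a) after adding $d-2$ equations $0=0$. □

**Remark 5.6.** Theorem 5.4 (b) shows that the regularization property fails even along subsequences. As $\delta_0\to0$, any norm limit of outputs would solve the system, but the outputs stay away from its only solution. By part (a), no other rule for stopping the noise-free iteration can give norm convergence either.

## A Proof of Lemma 5.1

We fix a stage and omit its index. For $q>1$ and real $b,c$,
$$\begin{aligned}\phi_q(b+c)+\phi_q(b-c)&\simeq b\,(|b|+|c|)^{q-2},\\ \phi_q(b+c)-\phi_q(b-c)&\simeq c\,(|b|+|c|)^{q-2},\end{aligned}\tag{A.1}$$
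where the right-hand sides are read as zero for $b=c=0$. The second relation follows by homogeneity and compactness. The first follows from it by exchanging $b$ and $c$.

In particular, $\beta$ has the sign of $b$, and $\gamma$ has the sign of $c$. Moreover, $|\beta|+|\gamma|=(|b|+|c|)^{p-1}$, since both sides equal $\max_\pm|\phi_p(b\pm c)|$. Consequently,
$$|\gamma|\le\beta\ \Longrightarrow\ b^{p-1}\simeq\beta,\qquad\qquad|\gamma|\le\beta\simeq h^{p-1}\ \Longrightarrow\ \gamma\simeq h^{p-2}c.\tag{A.2}$$
Put $m:=|\beta|^{1/(p-1)}$. Since $\phi_p^{-1}(\beta)$ lies between $b-c$ and $b+c$, we have $|b|+|c|\simeq m+|c|$. The function $t\mapsto t(m+t)^{p-2}$ is increasing, so
$$|c|\le B\sigma\ \Longrightarrow\ |\gamma|\lesssim\sigma(m+\sigma)^{p-2}.\tag{A.3}$$
If instead $|c|>B\sigma$ after a step, then $\rho$ has the sign of $c$, and thus of $\gamma$. By (5.5),
$$|c|>B\sigma\ \Longrightarrow\ |\gamma^-|=|\gamma|+|\gamma-\gamma^-|.\tag{A.4}$$

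We also need a fact about sequences. Let $0<\vartheta<1$ and let $\underline t$ be a fixed negative power of $T$. Suppose that $1\ge t_0\ge t_1\ge\dots\ge0$ and
$$t_{n-1}-t_n\gtrsim t_n^\vartheta/S\quad\text{whenever }t_n\ge\underline t.\tag{A.5}$$
Then $t_n<\underline t$ for all $n\ge CS$. Indeed, at most $1+CS2^{-j(1-\vartheta)}$ of the terms $t_n\ge\underline t$ lie in $(2^{-j-1},2^{-j}]$. Only $O(\log T)$ values of $j$ occur, and $\log T\le S$.

In the two cases below we prove part (a) and show that, for some $\kappa'>0$,
$$(m+\sigma)^{p-2}\lesssim h^{p-2}T^{-\kappa'}\quad\text{from time }C_0S\text{ on}.\tag{A.6}$$

*Case 1: $p>2$.* By (2.4), a $0$-step gives
$$\beta-\beta^-=-\frac{h^{p-1}}{2\alpha S}\,\phi_r(b/h).$$
As $b$ and $\beta$ have the same sign, induction shows $0\le\beta\le\beta^-\le h^{p-1}$. Initially $\gamma=0$. Hence (A.3) and (A.4) yield $|\gamma|\lesssim\sigma h^{p-2}$ at all times. By the choice of $\kappa$, for large $i_0$,
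$$|\gamma|\le h^{p-1}T^{-\kappa}.\tag{A.7}$$
It follows that $|b|+|c|\lesssim h$, and each $0$-step reduces $\beta$ by $O(h^{p-1}/S)$. Thus $\beta\ge h^{p-1}/2$ up to time $S/C_0$ if $C_0$ is large. Part (a) now follows from (A.2).

By (A.2) and (A.7), the values of $\beta/h^{p-1}$ after successive $0$-steps satisfy (A.5) with $\underline t=T^{-\kappa}$ and $\vartheta=(r-1)/(p-1)<1$. Therefore $m\le hT^{-\kappa/(p-1)}$ from time $C_0S$ on. The same bound holds for $\sigma$, which gives (A.6) with $\kappa'=\kappa(p-2)/(p-1)$.

*Case 2: $p<2$.* Here $r<2$. By (A.3) and (A.4), $|\gamma|\lesssim\sigma^{p-1}$ at all times, so (A.7) holds again. Put
$$f:=\omega/\nu-1,\qquad g:=\epsilon(b/H-1).$$
The residuals of the timer rows are $(\nu^p/S)^{1/r}(g\pm f)$. By (2.4), (A.1) and $\nu^p=H^p\epsilon^{-r}$, a $0$-step gives
$$\phi_p(1+f)-\phi_p(1+f^-)\simeq-\frac1S\,f\,(|g|+|f|)^{r-2},\tag{A.8}$$
$$\beta-\beta^-\simeq-\frac{H^{p-1}\epsilon^{1-r}}S\,g\,(|g|+|f|)^{r-2}.\tag{A.9}$$
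Initially $f=1$. By (A.8) and induction, $0\le f\le f^-\le1$, and hence
$$f^--f\simeq f(|g|+f)^{r-2}/S.\tag{A.10}$$

By (A.9), $\beta$ decreases only in steps that end with $b>H$. After such a step,
$$\beta\ge b^{p-1}-|\gamma|\ge H^{p-1}/2\ge h^{p-1}.\tag{A.11}$$
So $\beta\ge h^{p-1}\ge|\gamma|$ at all times, and $b^{p-1}\simeq\beta$ by (A.2). Likewise, $\beta$ increases only in steps that end with $b<H$. Thus $\beta\lesssim H^{p-1}$ and $|g|\lesssim\epsilon$ at all times.

By (A.10), $f^--f\lesssim1/S$. Therefore $f\ge\frac12$ up to time $S/C_0$ if $C_0$ is large. During this period (A.9) gives
$$|\beta-\beta^-|\lesssim H^{p-1}\epsilon^{2-r}/S=h^{p-1}/S,$$
so $\beta\simeq h^{p-1}$. Part (a) follows from (A.2) and $0<\omega\le2\nu\le2h^{1/2}$.

By (A.10), the values of $f$ satisfy (A.5) with $\underline t=\epsilon$ and $\vartheta=r-1<1$. Hence $f<\epsilon$ after time $CS$. From then on, every $0$-step that ends with $b\le H/2$ has $g\simeq-\epsilon$. By (A.9), it increases $\beta$ by $\gtrsim H^{p-1}/S$. Since $0<\beta\lesssim H^{p-1}$, one of the next $O(S)$ $0$-steps ends with $b>H/2$. At that moment $\beta\gtrsim H^{p-1}$, and this bound persists by (A.11). Enlarging $C_0$ if necessary, we obtain (A.6) with $\kappa'=\kappa(2-p)$.

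*Proof of part (b).* By (A.3), (A.6) and (5.3), there is a number $\Gamma\simeq T^{-1-\kappa'}/\sigma$ such that, from time $C_0S$ on, $|c|\le B\sigma$ implies $|\gamma|\le\Gamma$. Put $G:=\max\{|\gamma|-\Gamma,0\}$. Every step in this period satisfies
$$G\le G^-\quad\text{and}\quad|\gamma-\gamma^-|\le G^--G+2\Gamma.$$
This follows from (A.4) if $|\gamma|>\Gamma$, and from the triangle inequality otherwise. Since $G\le1$ by (A.7), any $M$ such steps satisfy $\sum|\gamma-\gamma^-|\le1+2M\Gamma$. By (5.5),
$$\sum\frac{|\rho|^{r-1}}T\lesssim\sigma\sum|\gamma-\gamma^-|\lesssim\sigma+MT^{-1-\kappa'}.\qquad\square$$
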